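# Sharp bounds on the cost of sending a bit through linear diffusive and electrical media of any shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cellular signals cross media that both dissipate and fluctuate. Bryant and Machta computed the resulting cost per bit for weak signals between Gaussian-shaped senders and receivers in unbounded, uniform media. We keep their assumptions of linear response and equilibrium noise, and treat diffusive and electrical media of any shape. We minimize the cost over all sender and receiver profiles in two given regions, all frequencies, and all codes without feedback. When the static Green's function is finite, the minimum lies between $4\ln2\,(\kappa^{-2}-1)$ and $4\ln2\,\kappa^{-2}$ in $k_BT$/bit, where $\kappa$ is a static coupling coefficient of the two regions. The minimum tends to the lower value as the sender's capacitance grows. For diffusive media and cables we also find the exact least cost at frequency $\omega$ across a gap $d$, optimized over all geometries and lossless terminations. It scales as $(\omega d^2/D)^2$ at low frequency and as $e^{d\sqrt{2\omega/D}}$ at high frequency, where $D$ is the largest diffusivity.

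## 1. Background

Thermodynamics puts no universal price on communication [1], so any useful bound must refer to a class of physical channels. Such bounds are known for transmitters built from molecular reservoirs [2] and for channels that relax fully between abruptly switched symbols [3]. They are of order $k_BT$ per bit and do not involve distance.

Bryant and Machta [4] brought distance into the problem. They placed a sender and a receiver with Gaussian profiles of widths $\sigma_I,\sigma_O$ a distance $r$ apart. At low frequency they found the costs

$$\mathcal C^{\rm D3}=\frac{4\ln2}{\pi}\frac{r^2}{\sigma_I\sigma_O},\qquad \mathcal C^{\rm El}=\pi\ln2\,\frac{r^2}{\sigma_I\sigma_O}\qquad(k_BT/\text{bit})\tag{1}$$

for diffusion in three dimensions and for a flat membrane. They also found that diffusion becomes exponentially expensive beyond the length $\ell=\sqrt{D/\omega}$. Betancourt and Machta [5] later studied the noise in the electrical model with discrete ions and on a spherical cell. For the related task of sensing a static concentration or gradient [6], Jafarpour [7] optimized the spatial weighting of the receiver.

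Equation (1) prices one design. A sender could instead drive many sites with different phases, and a receiver could subtract correlated noise. Either could exploit walls, buffers or a favorable frequency. Reference [4] also leaves open the geometry of axons and dendrites. A lower bound for the medium itself has to allow for all of these.

## 2. Overview of Work

We prove two such bounds, both within linear response and with equilibrium noise.

Theorem 1 concerns distance. In any diffusive or electrical medium with a finite static Green's function, it determines the least cost over all codes without feedback to within $4\ln2\approx2.8\,k_BT$ per bit. If the sender may enlarge its capacitance, it determines the cost exactly.

Theorem 2 concerns latency. For diffusive media and cables with lossless terminations, it gives the best possible geometry-independent bound at each frequency. The proof also constructs the optimal geometry.

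Several tools are borrowed. The coding argument is the usual one for capacity per unit cost [8]. The two-terminal optimum in Lemma 2 is known in circuit theory as the extended $kQ$ product [9], and hyperbolic geometry has a long history in impedance matching [10]. Theorem 1 uses positivity in the manner of the Beurling–Deny criteria [11]. Theorem 2 adapts Agmon's weighted energy method [12], with a matrix in place of the scalar weight. Optimal tapers for a different objective, current transfer in dendrites, are studied in [13].

## 3. Energetic cost of sending information

We set $k_BT=1$.

**Media.** A *medium* is a $\sigma$-finite measure space $(X,m)$ together with a real self-adjoint operator $L\ge0$ on $L^2(m)$. We require that $(1+\epsilon L)^{-1}$ preserve nonnegative functions for every $\epsilon>0$. Write

$$(f,g)=\int fg\,dm,\quad \langle f,g\rangle=(\bar f,g),\quad \mathcal E(u)=\|L^{1/2}u\|^2,\quad Z_\zeta=(L+\zeta)^{-1}.$$

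The positivity requirement is equivalent to $\mathcal E(|u|)\le\mathcal E(u)$ for all $u$ in the form domain [11, Theorem 1.3.2].

Physically, $m$ is the capacitance, $u$ is a voltage or chemical potential, and $\mathcal E(u)$ is the dissipation rate. An injected current $f\,dm$ drives the mean field by $\partial_tu=-Lu+f$. Thermal noise adds a stationary Gaussian field with covariance operator $e^{-|t-t'|L}$. There are two main examples.

* *Diffusive media.* Here $X$ is a Euclidean domain with reflecting walls, $dm=\rho(x)\,dx$, and
$$\mathcal E(u)=\int\big(D(x)|\nabla u|^2+\gamma(x)|u|^2\big)\rho\,dx.\tag{2}$$
The leak $\gamma\ge0$ and the functions $\rho^{\pm1},D^{\pm1}>0$ are locally bounded. In one dimension this describes a cable, or a tube of cross-section $\rho$. We allow a tube to end in well-mixed compartments, which are atoms of $m$.

* *Membranes.* Here $X$ is a Lipschitz surface with capacitance $c$ per area. It has a conductor on one side and is grounded on the other. The form $\mathcal E(u)$ is the least value of $\int\alpha|\nabla V|^2$ over bulk potentials $V$ equal to $u$ on $X$, plus any leak. A flat membrane has $L=(\alpha/c)\sqrt{-\nabla^2}$, as in [4].

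**Cost at one frequency.** The sender and receiver occupy disjoint sets $A$ and $B$, and $S=A\cup B$. They choose complex profiles $f\in L^2(A)$ and $g\in L^2(B)$. They may also attach *lossless loads*, described by bounded real symmetric operators $\Lambda_A$ on $L^2(A)$ and $\Lambda_B$ on $L^2(B)$. Put $\Lambda=\Lambda_A\oplus\Lambda_B$, extended by zero. For $\omega>0$, let $u,v$ solve

$$(L+i\omega+i\Lambda)u=f,\qquad (L+i\omega+i\Lambda)v=g.\tag{3}$$

The transmission coefficient is $\chi=(g,u)=(f,v)$. The dissipation kernel is $\mathcal D=\mathrm{Re}\langle f,u\rangle/2\pi=\mathcal E(u)/2\pi$. The fluctuation–dissipation theorem gives the output noise $S^O=2\,\mathrm{Re}\langle g,v\rangle=2\mathcal E(v)$. The cost per bit defined in [4] is therefore

$$\mathcal C(\omega)=4\pi\ln2\,\frac{\mathcal D S^O}{|\chi|^2}=4\ln2\,\frac{\mathcal E(u)\,\mathcal E(v)}{|\chi|^2},\tag{4}$$

with $\mathcal C=\infty$ if $\chi=0$. Reference [4] evaluates this for Gaussian $f,g$ and $\Lambda=0$.

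**Cost of a code.** Take $\Lambda=0$. A *code* assigns to each of $M$ equally likely messages a real waveform $f\in L^2(A\times\mathbb R)$ of finite duration. The waveform does not depend on the noise, and its mean work is $W=\int(f,u)\,dt$. The receiver may observe the whole history of the noisy field in $B$ and decode in any way. We define $\mathcal C_{\min}$ as the infimum of $\limsup\mathbb E[W]/\log_2M$ over sequences of codes with $M\to\infty$ and vanishing error probability.

**Coupling.** The medium is *transient* on $S$ if $\sup_{\zeta>0}\langle F,Z_\zeta F\rangle<\infty$ for all $F\in L^2(S)$. This holds for bounded regions in free three-dimensional space or on a flat membrane, and in every medium with a uniform leak. By uniform boundedness, the compressions $(Z_\zeta)_{SS}$ then increase to a bounded operator $G$ as $\zeta\downarrow0$. This is the static Green's operator. Define

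$$\kappa=\sup_{f\in L^2(A),\ g\in L^2(B)}\frac{|\langle g,Gf\rangle|}{\sqrt{\langle f,Gf\rangle\langle g,Gg\rangle}}\le1.\tag{5}$$

Real profiles suffice because $G$ is real. In statistical language, $\kappa$ is the largest canonical correlation between $A$ and $B$ for the covariance $G$.

## 4. Application to Media of Arbitrary Shape

> **Theorem 1.** Let the medium be transient on $A\cup B$, with $\kappa>0$, and put
> $$\mathcal C_*=4\ln2\,(\kappa^{-2}-1).$$
> (a) $\mathcal C(\omega)\ge\mathcal C_*$ for all frequencies, profiles and lossless loads.
>
> (b) $\mathcal C_*\le\mathcal C_{\min}\le\mathcal C_*+4\ln2$.
>
> (c) Multiply the capacitance $m$ on $A$ by $1+N$, keeping $\mathcal E$ fixed. Then $\kappa$ is unchanged, and $\mathcal C_{\min}\to\mathcal C_*$ as $N\to\infty$.

Part (a) is not a consequence of attenuation alone. At finite frequency the signal weakens, but the noise and the dissipation in (4) fall as well.

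We deduce (a) from the following inequality. For any $F,F'\in L^2(S)$, with $u=Z_{i\omega}F$ and $v=Z_{i\omega}F'$,

$$\mathcal E(u)+\mathcal E(v)\ge2\sqrt{\kappa^{-2}-1}\;|\Omega|,\qquad \Omega=\int_B(uF'-vF)\,dm.\tag{6}$$

### 4.1 Eliminating the Bulk

Let $\Pi=(1+\epsilon L)^{-1}$ and $L_\epsilon=L\Pi=(1-\Pi)/\epsilon$. By the spectral theorem, $(L_\epsilon+i\omega)^{-1}\to Z_{i\omega}$ strongly as $\epsilon\to0$. Since $\mathcal E(u)=\mathrm{Re}\langle F,u\rangle$, both sides of (6) pass to this limit. It is thus enough to prove (6) for the bounded operator $L_\epsilon$, with the original $\kappa$. Until the end of Section 4.2, $u$, $v$ and $\mathcal E$ refer to $L_\epsilon$.

The static Green's operator of $L_\epsilon$ is $G_\epsilon=G+\epsilon$. Replacing $G$ by $G_\epsilon$ enlarges the denominator in (5) and leaves the numerator unchanged. So the coupling of $G_\epsilon$ is at most $\kappa$.

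For $\mathrm{Re}\,\zeta\ge0$ and $\zeta\ne0$, let $Y_\zeta$ be the inverse of $[(L_\epsilon+\zeta)^{-1}]_{SS}$. We have $|1+\epsilon\zeta|>1\ge\|\Pi\|$, so the Schur complement formula and a Neumann series give

$$\epsilon Y_\zeta=1+\epsilon\zeta-\sum_{j\ge0}(1+\epsilon\zeta)^{-j}\,\big[\Pi\,(1_{X\setminus S}\Pi)^j\big]_{SS}.\tag{7}$$

For real $\zeta>0$ we have $\|Y_\zeta\|\le\epsilon^{-1}+\zeta$. Hence $Y_\zeta\to Y_0:=G_\epsilon^{-1}$ strongly as $\zeta\downarrow0$. We need three facts.

First, each bracket in (7) preserves nonnegative functions, and therefore so does $1-\epsilon Y_0$. For disjoint sets $E,E'\subset S$ of finite measure, termwise comparison and monotone convergence give

$$|(1_E,Y_{i\omega}1_{E'})|\le-(1_E,Y_01_{E'}).\tag{8}$$

Second, for $\zeta>0$ the quantity $\langle u_S,Y_\zeta u_S\rangle$ is the minimum of the form of $L_\epsilon+\zeta$ over all extensions of $u_S$ to $X$. Letting $\zeta\downarrow0$ gives

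$$\langle u_S,Y_0u_S\rangle\le\mathcal E(u).\tag{9}$$

Third, inverting an operator does not increase its coupling (Lemma 1, Appendix B). So for real $w\in L^2(S)$,

$$(w_A,Y_0w_A)+(w_B,Y_0w_B)\ge-\frac2\kappa\,(w_A,Y_0w_B).\tag{10}$$

### 4.2 Bounding Transmission by Dissipation

We have $F=Y_{i\omega}u_S$ and $F'=Y_{i\omega}v_S$. The operator $Y_{i\omega}$ is symmetric for the bilinear pairing, so its $BB$ block cancels from $\Omega$:

$$\Omega=(u_B,Y_{i\omega}v_A)-(v_B,Y_{i\omega}u_A).\tag{11}$$

By (9), it suffices to show that for all $u,v\in L^2(S)$, with $\Omega$ given by (11),

$$\langle u,Y_0u\rangle+\langle v,Y_0v\rangle\ge2\sqrt{\kappa^{-2}-1}\,|\Omega|.\tag{12}$$

Both sides are continuous on $L^2(S)$, so we may take $u$ and $v$ to be simple functions. Let them have values $u_j,v_j$ on finitely many disjoint cells $E_j$, each lying in $A$ or in $B$. Put

$$x_j=(u_j,v_j)^{\mathsf T}\in\mathbb C^2,\qquad w_j=|x_j|,\qquad y_{jl}=(1_{E_j},Y_01_{E_l}).$$

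The left side of (12) equals $\sum_{j,l}y_{jl}\,\mathrm{Re}\,x_j^*x_l$. By (8), $y_{jl}\le0$ for $j\ne l$. In the $AA$ and $BB$ blocks we may therefore replace $\mathrm{Re}\,x_j^*x_l$ by $w_jw_l$ without increasing the sum. Then (10) yields

$$\langle u,Y_0u\rangle+\langle v,Y_0v\rangle\ge2\sum_{E_j\subset A,\ E_l\subset B}|y_{jl}|\Big(\frac{w_jw_l}{\kappa}-|x_j^*x_l|\Big).$$

Lagrange's identity in $\mathbb C^2$ states that $|x_j^*x_l|^2+|u_jv_l-v_ju_l|^2=w_j^2w_l^2$. By Cauchy–Schwarz it follows that

$$|x_j^*x_l|+\sqrt{\kappa^{-2}-1}\;|u_jv_l-v_ju_l|\le\frac{w_jw_l}{\kappa}.$$

Finally, (8) and (11) give $|\Omega|\le\sum|y_{jl}|\,|u_jv_l-v_ju_l|$, summed over the same pairs of cells. These three inequalities prove (12), and with it (6).

### 4.3 Energetic Cost per Bit

*Proof of (a).* Given solutions of (3), apply (6) with $F=f-i\Lambda u$ and $F'=g-i\Lambda v$. The load cancels from $\Omega$ because $\Lambda_B$ is symmetric, so $\Omega=\chi$. Replacing $(f,g)$ by $(tf,g/t)$ and optimizing over $t>0$ gives

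$$\mathcal E(u)\mathcal E(v)\ge(\kappa^{-2}-1)|\chi|^2.$$

*Proof of (b).* Section 7.1 shows that $\mathcal C_{\min}$ is the infimum of (4) over $\omega,f,g$ with $\Lambda=0$. The lower bound then follows from (a).

For the upper bound, put $G^\omega=(Z_{i\omega})_{SS}$. Transience means that $L^{-1/2}$ maps $L^2(S)$ boundedly into $(\ker L)^\perp$. On that subspace, $LZ_{i\omega}$ is a contraction that tends strongly to the identity as $\omega\downarrow0$. Hence

$$\|G^\omega\|\le\|G\|,\qquad G^\omega\to G\ \text{ strongly as }\omega\downarrow0.\tag{13}$$

Choose real $f_0,g$ with $(f_0,Gf_0)=(g,Gg)=1$ and with $\kappa_0=(g,Gf_0)$ close to $\kappa$. By (13), their cost tends to $4\ln2/\kappa_0^2$ as $\omega\downarrow0$. Now let $\kappa_0\to\kappa$.

*Proof of (c).* We have $\langle F,GF\rangle=\sup_w[2\,\mathrm{Re}\langle F,w\rangle-\mathcal E(w)]$, which depends only on $\mathcal E$ and on the current $F\,dm$. The modified medium is therefore transient, with the same $\kappa$. Written in terms of the original measure, its equations are (3) with $\Lambda=\omega N1_A$. Fix $\beta>0$ and use the frequency $\omega=\beta/N$.

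With $f_0,g$ as above, set

$$u=Z_{i\omega}f_0,\qquad v=Z_{i\omega}(g-q),\qquad q=(1+i\beta G^\omega_{AA})^{-1}\,i\beta G^\omega_{AB}\,g.$$

The inverse exists and has norm at most one, because $\mathrm{Re}(iZ_{i\omega})\ge0$. One checks that $q=i\beta1_Av$. So $u$ and $v$ solve (3) with the profiles $f=f_0+i\beta1_Au$ and $g$.

Let $N\to\infty$ and write $p=G_{AB}g$. By (13),

$$\mathcal E(u)\to1,\qquad\chi\to\kappa_0,\qquad \mathcal E(v)=\mathrm{Re}\langle g,v\rangle\to1-\Big(p,\frac{\beta^2G_{AA}}{1+\beta^2G_{AA}^2}\,p\Big).$$

The operator $G_{AA}$ is injective, so the subtracted term increases to $\|G_{AA}^{-1/2}p\|^2$ as $\beta\to\infty$. By Cauchy–Schwarz this limit is at least $(f_0,p)^2=\kappa_0^2$. Therefore $\limsup_N\mathcal C_{\min}\le4\ln2\,(1-\kappa_0^2)/\kappa_0^2$. Letting $\kappa_0\to\kappa$ and using the lower bound in (b) completes the proof. ∎

## 5. Results

Theorem 1 reduces the cost of a bit to a static calculation. Table I gives the outcome in four unbounded uniform media, and Appendix A contains the derivations.

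| Medium | Regions | $\kappa^{-2}=1+\mathcal C_*/(4\ln2)$ |
|---|---|---|
| Diffusion, 3D | balls | exactly $e^\mu$, where $\cosh\mu=\dfrac{r^2-a^2-b^2}{2ab}$, $\mu>0$ |
| Flat membrane | discs | $\dfrac{\pi^2\tilde r^2}{4ab}$ for some $\tilde r\in[r-a-b,\ r+a+b]$ |
| Diffusion with leak, 2D | discs | $\sim\dfrac{\ln(\xi/a)\ln(\xi/b)}{K_0(r/\xi)^2}$ as $a,b\to0$ |
| Leaky cable | intervals with gap $d$ | exactly $e^{2d/\xi}$ |

*Table I. The radii are $a$ and $b$, the centers are a distance $r>a+b$ apart, and $\xi=\sqrt{D/\gamma}$ is the decay length.*

At large separation the first two rows give $4\ln2\,r^2/ab$ and $\pi^2\ln2\,r^2/ab$. Both reduce to (1) when $a=\sqrt\pi\,\sigma_I$ and $b=\sqrt\pi\,\sigma_O$. The quadratic laws of [4] are thus true optima of the linear model, and no shaping or coding improves them at leading order.

The last row treats a passive axon or dendrite. Crossing one decay length has $\mathcal C_*=4\ln2\,(e^2-1)\approx18\,k_BT$ per bit. For two single compartments in any passive tree, (5) becomes $\kappa^2=(G_{AB}/G_{AA})(G_{AB}/G_{BB})$. This is the product of the steady voltage transfer ratios in the two directions, which can be measured.

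A closed cell without leak is not transient, and it behaves differently. Suppose $m(X)<\infty$ and $L$ has a spectral gap above the constants. Then, without loads, $\mathcal E(u)$ and $\mathcal E(v)$ stay bounded as $\omega\to0$, while

$$\chi=\frac{(f,1)(g,1)}{i\omega\,m(X)}+O(1).$$

For profiles with nonzero integrals, $\mathcal C(\omega)=O(\omega^2)$ at any separation. Slow signals are then arbitrarily cheap, and the question becomes what speed costs.

To answer it, define a function $\Phi(z)$ parametrically by

$$z=\sqrt{\frac s2}\int_0^\pi\frac{d\varphi}{\sqrt{1-s^2\sin^4\varphi}},\qquad \Phi=s\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{\sqrt{1-s^2\sin^4\varphi}},\qquad0<s<1.\tag{14}$$

Both expressions increase continuously from $0$ to $\infty$ with $s$.

> **Theorem 2.** Consider any diffusive medium (2) with $D(x)\le D$, transient or not. Suppose every path in $X$ from $A$ to $B$ has length at least $d>0$, and put $\ell=\sqrt{D/\omega}$. Then for all profiles and lossless loads,
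> $$\mathcal C(\omega)\ge4\ln2\,\sinh^2\frac{\Phi(d/\ell)}2.\tag{15}$$
> For each $d$, $D$ and $\omega$, the right side equals the infimum of $\mathcal C(\omega)$ over leak-free tubes of length $d$ with variable cross-section, end compartments and lossless loads.

The right side of (15) is asymptotic to

$$\frac{\ln2}{\pi^2}\Big(\frac d\ell\Big)^4\quad(d/\ell\to0),\qquad\qquad\frac{\ln2}{(1+\sqrt2)^2}\,e^{\sqrt2\,d/\ell}\quad(d/\ell\to\infty).\tag{16}$$

So the exponential rate found in [4] for free space cannot be reduced by any arrangement of walls. For diffusion in a closed cell, the order $\omega^2$ cannot be improved either.

The optimal tube is narrow in the middle and flares at both ends. Reaching (15) exactly may need inductive loads. Without any loads, a straight tube is already within a universal constant factor of (15) at every frequency (Section 7.4).

## 6. Outlook

These bounds supply the dependence on distance that is absent from [2, 3], without the restrictions on shape and signal made in [4]. Independent receiver noise, such as the shot noise of [5], can only raise the cost.

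The results have limits. They concern the linear Gaussian model, so they do not cover concentration changes comparable to the background. They also exclude relays and senders that react to measured fluctuations. The acoustic channel of [4] has inertia and lies outside our class of media. Theorem 2 uses the locality of (2), so it applies to cables but not to a membrane coupled through the bulk.

When both theorems apply, the cost is at least the larger of the two bounds. We have not determined the sharp joint dependence on $\kappa$ and $d/\ell$.

## 7. Methods

### 7.1 Codes and the cost per bit

Let the medium be transient, and let $\mathcal C_0$ be the infimum of (4) with $\Lambda=0$. We show that $\mathcal C_{\min}=\mathcal C_0$.

Send a waveform $f$, and integrate the observed field against a real filter $g\in L^2(B\times\mathbb R)$. The result is Gaussian, with mean $\Delta$ and variance $V$. By Plancherel's theorem and the bound in (13),

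$$\Delta=\int(\bar{\hat g},Z_{i\omega}\hat f)\frac{d\omega}{2\pi},\qquad V=2\int\mathcal E(Z_{i\omega}\bar{\hat g})\frac{d\omega}{2\pi},\qquad W=\int\mathcal E(Z_{i\omega}\hat f)\frac{d\omega}{2\pi}.$$

*Lower bound.* Negative frequencies are complex conjugates of positive ones. The definition of $\mathcal C_0$ and Cauchy–Schwarz therefore give

$$\mathcal C_0\,\frac{\Delta^2}{2V}\le W\ln2.$$

For finitely many filters, the relative entropy between the outputs with and without the signal is the supremum of $\Delta^2/2V$ over their span. The mutual information with the message is at most the average of this relative entropy. Taking the supremum over finite families of filters, the information $I$ in bits satisfies $\mathcal C_0I\le\mathbb E[W]$. This holds at every signal-to-noise ratio. Fano's inequality now gives $\mathcal C_{\min}\ge\mathcal C_0$.

*Upper bound.* Fix $\omega,f,g$, with phases chosen so that $\chi>0$. Let $\psi$ be a smooth bump. Use the pulse $\psi(t/t_0)\,\mathrm{Re}(fe^{i\omega t})$ and the filter $\psi(t/t_0)\,\mathrm{Re}(\bar ge^{i\omega t})$. Their spectra concentrate at $\pm\omega$ as $t_0\to\infty$. Since $G^\omega$ is bounded, and continuous away from $\omega=0$,

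$$\frac{\Delta^2}{2VW}\to\frac{|\chi|^2}{4\mathcal E(u)\mathcal E(v)}=\frac{\ln2}{\mathcal C(\omega)}.$$

Encode a message by placing the pulse in one of $M$ time slots. Scale it so that $\Delta^2/2V=(1+\eta)\ln M$, with $\eta>0$. By the Riemann–Lebesgue lemma, spacing the slots widely makes the mean output in all other slots negligible.

The receiver picks the slot with the largest output. By a union bound, the noise in all wrong slots stays below $\sqrt{2V\ln M}$ with probability tending to one. The error probability thus vanishes as $M\to\infty$. The work per bit can be made arbitrarily close to $(1+\eta)\,\mathcal C(\omega)$, so $\mathcal C_{\min}\le\mathcal C_0$. ∎

### 7.2 The latency bound

**The weight.** Choose $s$ in (14) so that $z=d/\ell$, and put $\nu=\sqrt{2/s}$. Define smooth functions $\varphi$, $\delta$ and $\theta\in[0,\pi/4)$ on $[0,z]$ by

$$\sin2\theta=s\sin^2\varphi,\qquad\varphi'=\nu\cos2\theta,\qquad\delta'=\nu\sin2\theta,\qquad\varphi(0)=0,\quad\delta(0)=-\Phi/2.$$

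Equation (14) says that $\varphi(z)=\pi$ and $\delta(z)=\Phi/2$. Differentiating the first relation gives

$$\theta'=\delta'\cot\varphi,\qquad \delta'^2+\theta'^2=2\sin2\theta.$$

With $R_0=\cosh(\Phi/2)$ and $R=R_0/\cosh\delta$, set

$$h=R\cos\theta,\qquad n=R\sin\theta,\qquad k=R_0\tanh\delta.$$

Then $h=1$ and $n=0$ at both endpoints. Since $R'^2+k'^2=R^2\delta'^2$, we also have

$$h'^2+n'^2+k'^2=4hn,\qquad k(z)-k(0)=2\sinh(\Phi/2).\tag{17}$$

Introduce the matrices

$$\mathbf i=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\qquad\mathbf j=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad Q=h-n\,\mathbf i+k\,\mathbf j.$$

The matrices $\mathbf i$ and $\mathbf j$ are anti-Hermitian, anticommute, and square to $-1$. It follows that the Hermitian part of $Q$ is $h$, the Hermitian part of $Q\mathbf i$ is $n$, and $Q'Q'^*=Q'^*Q'=4hn$.

**The estimate.** Let $\tau(x)$ be the smaller of $d$ and the distance from $x$ to $A$ within $X$. Then $|\nabla\tau|\le1$, with $\tau=0$ on $A$ and $\tau=d$ on $B$. We evaluate $Q$ at $\tau(x)/\ell$.

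For $U=(u,\bar v)^{\mathsf T}$, equation (3) reads

$$LU+\mathbf i(\omega+\Lambda)U=(f,\bar g)^{\mathsf T}.$$

The function $Q^*U$ lies in the form domain, because $Q$ and its gradient are bounded. Pair the equation with $Q^*U$ and take real parts.

On each of $A$ and $B$ the matrix $Q\mathbf i$ is constant and anti-Hermitian. So the loads and any end compartments contribute nothing. The leak contributes $\gamma h|U|^2\ge0$. Since $\omega\ge D(x)/\ell^2$, the remaining integrand on the left satisfies

$$D(x)\Big[h|\nabla U|^2+\frac1\ell\,\mathrm{Re}\,U^*Q'(\nabla\tau\cdot\nabla U)\Big]+\omega n|U|^2\ \ge\ D(x)\Big(\sqrt h\,|\nabla U|-\frac{\sqrt n}{\ell}|U|\Big)^2\ge0.$$

On the right, $Q=1+k(0)\mathbf j$ on $A$ and $Q=1+k(z)\mathbf j$ on $B$. Therefore

$$\begin{aligned}0&\le\mathrm{Re}\int\big(\bar uf-k(0)\,vf+v\bar g+k(z)\,\bar u\bar g\big)\,dm\\&=\mathcal E(u)+\mathcal E(v)+2\sinh(\Phi/2)\,\mathrm{Re}\,\chi.\end{aligned}$$

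Multiply $f$ by a phase so that $\chi\le0$, and optimize the relative scale of $f$ and $g$. This gives $\mathcal E(u)\mathcal E(v)\ge\sinh^2(\Phi/2)\,|\chi|^2$, which is (15). ∎

### 7.3 The optimal tube

Use units with $D=\omega=1$. Consider the tube on $(0,z)$ with cross-section

$$\rho=h/n=\cot\theta.$$

We construct two solutions in this tube for which the estimate above is an equality.

The definitions give $k'/2hn=\nu/R_0$, a constant, and

$$\frac{h'+in'}{2hn}=\frac\nu{R_0}\,e^{i\theta}\,(-\sinh\delta+i\cosh\delta\cot\varphi).$$

Using $\theta'=\delta'\cot\varphi$, the derivative of this expression is

$$-\frac{\nu e^{i\theta}(\delta'+i\varphi')}{R\sin^2\varphi}=-\frac{2ie^{-i\theta}}{R\sin2\theta}=-\frac1h-\frac in.$$

Thus the matrix $\Gamma=-Q'^*/2h$ satisfies $(\Gamma/n)'=1/h+\mathbf i/n$. It also satisfies $\Gamma+\Gamma^*=-h'/h$ and $\Gamma^*\Gamma=n/h$. Consequently

$$(\rho\Gamma)'=1+\rho\,\mathbf i+\frac{h'}n\Gamma,\qquad\rho\Gamma^2=-1-\frac{h'}n\Gamma.$$

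Let $U=(u,\bar v)^{\mathsf T}$ be a nonzero solution of $U'=\Gamma U$. It is bounded, because $\Gamma$ is continuous on $[0,z]$. Adding the last two identities gives $(\rho U')'=\rho\,\mathbf iU$. So $u$ and $v$ both solve the tube equation $(\rho u')'=i\rho u$, and their Wronskian $\Omega=\rho(uv'-vu')$ is constant.

Now consider

$$\Psi=\rho\,\mathrm{Re}\,U^*QU'=h\rho\,\mathrm{Re}\,U^*U'-h\,\mathrm{Re}\,U^*\mathbf iU'+k\,\mathrm{Re}\,\Omega.$$

Its derivative is

$$\Psi'=\rho\big(h|U'|^2+\mathrm{Re}\,U^*Q'U'+n|U|^2\big)=\rho\,(n-2n+n)|U|^2=0.$$

At both endpoints $h\to1$ and $U'\to0$. We also have $(\rho\,\mathrm{Re}\,U^*U')'=\rho|U'|^2$. Equating the two endpoint limits of $\Psi$ therefore gives

$$0<\int_0^z\rho\,|U'|^2\,dt=-2\sinh(\Phi/2)\,\mathrm{Re}\,\Omega.$$

Hence $\Omega\ne0$, and on every closed subinterval of $(0,z)$ the dissipations satisfy $\mathcal E(u)\mathcal E(v)\le\sinh^2(\Phi/2)\,|\Omega|^2$. By Lemma 2, the infimum of the cost over loads for such a truncated tube is at most $4\ln2\,\sinh^2(\Phi(z)/2)$.

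Given $d$, build the tube for some $z>d$, truncate it to length $d$, and let $z\downarrow d$. Since $\Phi$ is continuous, this completes the proof of Theorem 2. ∎

### 7.4 Limiting forms

As $s\to0$, (14) gives $z\sim\pi\sqrt{s/2}$ and $\Phi\sim\pi s/2\sim z^2/\pi$. As $s\to1$, dominated convergence gives

$$\sqrt2z-\Phi=\sqrt s\int_0^\pi\frac{1-\sqrt s\sin^2\varphi}{\sqrt{1-s^2\sin^4\varphi}}\,d\varphi\ \to\ \int_0^\pi\frac{|\cos\varphi|\,d\varphi}{\sqrt{1+\sin^2\varphi}}=2\ln(1+\sqrt2).$$

These two limits prove (16).

Now take an unloaded straight tube and let the end capacitances tend to zero. Its input impedance is $\coth(\sqrt i\,z)/\sqrt i$ and its transfer impedance is $1/(\sqrt i\sinh(\sqrt i\,z))$. With $y=\sqrt2z$, equation (4) becomes

$$\mathcal C(\omega)=\ln2\,\frac{(\sinh y-\sin y)^2}{\cosh y-\cos y}.$$

The ratio of this to the right side of (15) is continuous in $z$. It tends to $4\pi^2/9$ as $z\to0$ and to $(1+\sqrt2)^2/2$ as $z\to\infty$, so it is bounded.

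## References

1. R. Landauer, "Minimal energy requirements in communication," *Science* 272, 1914 (1996).
2. A. W. Eckford, B. Kuznets-Speck, M. Hinczewski and P. J. Thomas, "Thermodynamic properties of molecular communication," arXiv:1805.03535.
3. N. Freitas, P. E. Harunari and M. Esposito, "Thermodynamic efficiency of communication channels," arXiv:2609.25934.
4. S. J. Bryant and B. B. Machta, "Physical constraints in intracellular signaling: the cost of sending a bit," *Phys. Rev. Lett.* 131, 068401 (2023). Formulas are quoted from the 2022 preprint, arXiv:2205.15356.
5. J. M. Betancourt and B. B. Machta, "Thermal fluctuations set fundamental limits on ion channel function," arXiv:2604.03538.
6. H. C. Berg and E. M. Purcell, "Physics of chemoreception," *Biophys. J.* 20, 193 (1977).
7. F. Jafarpour, "Optimal concentration and gradient sensing by perfect monitors," arXiv:2608.08816.
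8. S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory* 36, 1019 (1990).
9. N. Sakai, K. Yamada and T. Ohira, "Extended kQ product for two-port LCR networks," *IEICE Tech. Rep.* 114(111), MW2014-43 (2014).
10. J. C. Allen and D. M. Healy, Jr., "Hyperbolic geometry, Nehari's theorem, electric circuits, and analog signal processing," in *Modern Signal Processing*, MSRI Publications 46 (2003).
11. E. B. Davies, *Heat Kernels and Spectral Theory*, Cambridge University Press (1989).
12. S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press (1982).
13. A. D. Bird and H. Cuntz, "Optimal current transfer in dendrites," *PLoS Comput. Biol.* 12 (2016).
14. H. S. M. Coxeter, "Inversive distance," *Ann. Mat. Pura Appl.* 71, 73 (1966).

## Appendix A: Coupling Coefficients

Constant factors in $G$ cancel from (5), so we drop them.

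### A.1 Regions of any shape

Suppose $m(S)<\infty$ and $G$ has a kernel with values in $[G_-,G_+]$ on $A\times B$. Define the capacity by

$$\mathrm{Cap}(A)^{-1}=\inf\{(f,Gf):\ f\in L^2(A),\ f\ge0,\ (f,1)=1\}.$$

By Lemma 3, nonnegative profiles suffice in (5). If they have unit mass, then $G_-\le(g,Gf)\le G_+$. Hence

$$G_-\sqrt{\mathrm{Cap}(A)\,\mathrm{Cap}(B)}\le\kappa\le G_+\sqrt{\mathrm{Cap}(A)\,\mathrm{Cap}(B)}.$$

The flat membrane has kernel $1/|x-y|$, for which a disc of radius $a$ has the classical capacity $2a/\pi$. This gives the second row of Table I.

Leaky diffusion in two dimensions has kernel $K_0(|x-y|/\xi)$, which equals $\ln(\xi/|x-y|)+O(1)$ at short distance. By scaling, a small disc has $\mathrm{Cap}^{-1}=\ln(\xi/a)+O(1)$. This gives the third row.

### A.2 Two balls

In the energy space $\dot H^1(\mathbb R^3)$, let $\mathcal H_A$ be the closure of the potentials of sources in $A$. It is the orthogonal complement of the functions that vanish on $A$. By (5), $\kappa$ is the cosine of the least angle between $\mathcal H_A$ and $\mathcal H_B$.

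There is an inversion that maps the two balls to concentric regions $|x|<R_1$ and $|x|>R_2$, with $R_2/R_1=e^\mu$ and $\mu$ as in Table I [14]. The associated Kelvin transform is an isometry of $\dot H^1$, and it maps functions vanishing on a region to functions vanishing on its image. It therefore preserves the angle.

In the concentric geometry both subspaces split orthogonally into spherical harmonics. Fix a harmonic of degree $l$. An element of $\mathcal H_A$ has radial part $c_1|x|^{-l-1}$ outside $R_1$, and an element of $\mathcal H_B$ has radial part $c_2|x|^l$ inside $R_2$. Their energy product is $(2l+1)c_1c_2$. Their least energies, attained by harmonic extension to the other side of each sphere, are

$$(2l+1)\,c_1^2R_1^{-2l-1}\qquad\text{and}\qquad(2l+1)\,c_2^2R_2^{2l+1}.$$

The cosine in this sector is thus $(R_1/R_2)^{l+1/2}$. It is largest for $l=0$, so $\kappa^2=e^{-\mu}$.

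### A.3 The cable

The kernel is $e^{-|x-y|/\xi}$. Let $A$ end at $0$ and let $B$ begin at $d$. Then

$$(g,Gf)=e^{-d/\xi}\,(Gf)(0)\,(Gg)(d).$$

The kernel is positive definite and equals one on the diagonal, so $|(Gf)(0)|^2\le\langle f,Gf\rangle$. Equality is approached as $f$ concentrates at $0$. The same holds for $g$ at $d$, and hence $\kappa=e^{-d/\xi}$.

## Appendix B: Lemmas

> **Lemma 1 (coupling of an inverse).** Let $K$ be a bounded positive operator on $L^2(A)\oplus L^2(B)$ with bounded inverse. If its coupling, defined as in (5), is at most $\kappa$, then so is that of $K^{-1}$.

**Proof.** The case $\kappa=1$ is Cauchy–Schwarz, so assume $\kappa<1$. Let $J=1_A-1_B$, and let $K_{\rm d}$ and $K_{\rm o}$ be the block-diagonal and off-diagonal parts of $K$. The coupling is at most $\kappa$ exactly when $\kappa K_{\rm d}+K_{\rm o}\ge0$. Since $JKJ=K_{\rm d}-K_{\rm o}$, this is equivalent to

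$$(1-\kappa)\,JKJ\le(1+\kappa)\,K.$$

Inversion reverses the operator order. Inverting and then conjugating by $J$ gives the same inequality for $K^{-1}$. ∎

> **Lemma 2 (two terminals; compare [9]).** Consider a finite leak-free tube with end compartments $A$ and $B$, in units with $D=\omega=1$. Let $u,v$ be any two solutions of $(\rho u')'=i\rho u$ with Wronskian $\Omega\ne0$. Then the infimum of $\mathcal C(\omega)$ over loads is at most $4\ln2\,\mathcal E(u)\mathcal E(v)/|\Omega|^2$.

**Proof.** Identify a solution with its pair of end values. The injected currents are $Yu$, where $Y$ is a complex symmetric $2\times2$ matrix. Then $\mathcal E(u)=u^*Hu$ with $H=\mathrm{Re}\,Y$. This matrix is positive definite, because no nonzero constant solves the equation. Also $|\Omega|=|Y_{12}|\,|u_1v_2-u_2v_1|$, so $Y_{12}\neq0$. Lagrange's identity for the inner product $H$ gives

$$\frac{\mathcal E(u)\mathcal E(v)}{|\Omega|^2}=\frac{\det H}{|Y_{12}|^2}+\frac{|v^*Hu|^2}{|\Omega|^2}.$$

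It suffices to show that, for the solutions of (3), loads can make the last term arbitrarily small.

Loads shift $\mathrm{Im}\,Y_{11}$ and $\mathrm{Im}\,Y_{22}$ freely, and leave $H$ and $Y_{12}$ unchanged. The solutions of (3) are $u\propto(Y_{22},-Y_{12})$ and $v\propto(-Y_{12},Y_{11})$, and for them $\chi=\Omega$. As $\mathrm{Im}\,Y_{11}\to\infty$, the direction of $v$ tends to $(0,1)$. In that limit

$$v^*Hu\propto H_{12}\,\mathrm{Im}\,Y_{22}-H_{22}\,\mathrm{Im}\,Y_{12}.$$

If $H_{12}\ne0$, choose $\mathrm{Im}\,Y_{22}$ to make this vanish. If $H_{12}=0$, let $\mathrm{Im}\,Y_{22}\to\infty$, so that the direction of $u$ tends to $(1,0)$. In both cases the limiting directions are $H$-orthogonal, and the last term tends to zero. ∎

> **Lemma 3 (nonnegative profiles suffice).** In a transient medium, the supremum in (5) may be restricted to $f,g\ge0$.

**Proof.** Let $K=G+\epsilon$ and $Y=K^{-1}$. By Section 4.1, $1-\epsilon Y$ preserves nonnegative functions. Hence so do $-Y_{BA}$ and

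$$Y_{AA}^{-1}=\epsilon\sum_{j\ge0}(1-\epsilon Y_{AA})^j.$$

The series converges because $\|K\|^{-1}\le Y_{AA}\le\epsilon^{-1}$. From $KY=1$ we get $K_{BB}^{-1}K_{BA}=-Y_{BA}Y_{AA}^{-1}$, so this operator preserves nonnegative functions. The same is true with $A$ and $B$ exchanged, and therefore for the round-trip operator

$$P=K_{AA}^{-1}K_{AB}K_{BB}^{-1}K_{BA}.$$

Consider (5) with $K$ in place of $G$. For a given $f$, the best receiver profile is $g=K_{BB}^{-1}K_{BA}f$, which is nonnegative when $f$ is. The squared ratio is then the Rayleigh quotient of $P$, a nonnegative self-adjoint operator for the inner product $\langle\cdot,K_{AA}\cdot\rangle$.

For $f\ge0$ with $Pf\ne0$, the functions $P^jf$ are nonnegative. Their Rayleigh quotients tend to the top of the support of the spectral measure of $f$. Nonnegative functions span $L^2(A)$, so these limits have supremum $\|P\|$.

The coupling of $K$ is thus a supremum over nonnegative profiles. It is at most the corresponding restricted supremum for $G$, whose denominators are smaller. As $\epsilon\downarrow0$, the coupling of $K$ increases to $\kappa$. ∎
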